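\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bin}{\beta^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nothing, the truth, or everything:\\ node selection in network classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for brain networks are often interpreted through the nodes they
select. We study the classifier of Arroyo Reli\'on, Kessler, Levina and Taylor,
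which combines a group lasso penalty on nodes with a lasso penalty on edges, and
ask which node sets it can return as the amount of regularization varies. Suppose
that the edges outside a subnetwork on at most $N^\alpha$ of the $N$ nodes are
independent Gaussian noise. We show that if the ratio of the two penalties is
below $\min\{1+\sqrt2,(1+\sqrt{1+\alpha})/(2\alpha)\}$, then a fit that selects
one false node selects all $N$ nodes. This holds for every sample size and
arbitrary data inside the subnetwork, and the constant is sharp. For a planted
subnetwork on $G$ nodes the only possible answers are the empty set, the true set
and the full set. The true set can be obtained when the standardized effect per
edge exceeds $\sqrt{2\log N}-\sqrt{2\log G}$, to first order, and for no tuning
below this threshold. The lasso needs more than twice as many subjects. Finally,
for small samples we give a formula for the number of noise edges in a fit that
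selects every node, and find that it depends on the two penalties only through
their ratio.
\end{abstract}

\noindent\textbf{Keywords:} graph classification, overlapping group lasso,
variable selection, phase transition.

\section{Introduction}

In a connectomics study each subject is described by a weighted network on a
common set of brain regions. A classifier that separates patients from controls
is most useful if it also points to the regions that matter. With this aim,
\citet{arroyo} proposed logistic regression on the edge weights with two
penalties: a group lasso with one group for each node, and a lasso on the edges.
One parameter, $\lambda$, multiplies both, and a second, $\rho$, sets the
relative weight of the lasso. The nodes that touch a nonzero coefficient form the
estimated subnetwork.

Experience with the lasso suggests that nodes should enter a few at a time as
$\lambda$ decreases. The schizophrenia analysis of \citet{arroyo} shows something
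else. The sparsity of their fits hardly responds to $\lambda$, and for $\rho<1$
no nodes are eliminated. They connect the second observation with their
consistency result, which excludes false nodes under an irrepresentability
condition in the framework of \citet{lee}. For a subnetwork on $G$ of the $N$
nodes, that result needs $\rho>1-G^{-1/2}$ and a sample of size at least of order
$G^2\log N$. It gives sufficient conditions at one value of $\lambda$, and does
not say which node sets occur otherwise.

More is known when groups do not overlap. Selection thresholds are available for
the lasso \citep{wainwright} and for multi-task group lasso
\citep{obozinski,kolar}, and \citet{cai} found the order of the sample complexity
of sparse group lasso. For overlapping groups, \citet{jenatton} described the
supports that are algebraically possible and gave conditions for consistency. In
the present problem that description allows every set of two or more nodes.
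\citet{qi} gave conditions under which an overlapping penalty and a separable
relaxation of it have comparable guarantees. For the node groups, their
relaxation is the ordinary lasso.

Other methods select nodes directly. \citet{vogelstein} search for a few vertices
that cover the signal edges, and \citet{wang} screen vertices by distance
correlation. \citet{mohan} use a latent node penalty suited to hubs, and
\citet{yan} give sufficient conditions for such a penalty to recover the nodes in
a matrix denoising model. Information limits for finding a hidden community in
one matrix were obtained by \citet{hajek}. None of these results describes the
fits of the symmetric penalty, in which every two groups share a coefficient.

Our goal is to determine which node sets this classifier returns. Under Gaussian
noise the answer is short. Below a critical value of $\rho$, which equals
$1+\sqrt2$ for small subnetworks, false nodes enter all together. In the model
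used for the simulations of \citet{arroyo}, true nodes also enter all together,
so only three node sets occur. We find the exact signal strength at which the
true set becomes attainable, as a function of $\rho$. It is smallest for $\rho$
below the same critical value. In particular, every fixed $\rho\in(0,1]$ is
optimal, and order $\log N$ subjects suffice for a fixed effect size. The main
new step in the proofs compares a fit with the solution of a norm-constrained
dual problem that does not involve the noise edges. This comparison needs no
information about the signal or the sample size.

Section~\ref{sec:frame} defines the classifier and the models, and
Section~\ref{sec:theory} states the results. Section~\ref{sec:data} relates them
to the published schizophrenia analysis, and Section~\ref{sec:disc} discusses
their limits. All proofs are in the Appendix.

\section{A framework for studying node selection}\label{sec:frame}

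\subsection{The penalized classifier}

We identify an undirected network on $[N]=\{1,\dots,N\}$ with its vector of edge
weights, indexed by the pairs $e=\{i,j\}$. The data are networks
$A^{(1)},\dots,A^{(n)}$ with labels $Y_k\in\{-1,1\}$. For a coefficient vector
$\beta$, let $\eta_i=(\sum_{j\ne i}\beta_{ij}^2)^{1/2}$. A \emph{fit} is any
minimizer over $(\beta,b)$ of
\begin{equation}\label{eq:problem}
\frac1n\sum_{k=1}^n\log\bigl(1+e^{-Y_k(\ip{A^{(k)}}{\beta}+b)}\bigr)+P(\beta),
\qquad
P(\beta)=\lambda_1\|\beta\|_1+\frac{\lambda_2}{2}\sum_{i=1}^N\eta_i
+\frac\gamma4\|\beta\|_2^2 .
\end{equation}
The tuning parameters are nonnegative, $\lambda_1+\lambda_2>0$, and
$\rho=\lambda_1/\lambda_2\in[0,\infty]$. With $\beta_{ij}=2B_{ij}$,
$\lambda_2=\lambda$ and $\lambda_1=\lambda\rho$, this is the estimator of
\citet{arroyo} for a symmetric coefficient matrix $B$, with the intercept written
inside the margin. The case $\rho=\infty$ is the lasso or the elastic net. An
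edge is \emph{selected} if $\beta_e\neq0$, and $\Gh=\{i:\eta_i>0\}$ is the
\emph{active set}.

\subsection{Models for the networks}

Throughout, $N\to\infty$ and $L=\sqrt{2\log N}$. The sample size $n=n_N$ is any
sequence of positive even integers, and the labels are fixed with $\sum_kY_k=0$.
Let $\G\subset[N]$ be a deterministic set of $G$ nodes. An edge is \emph{inner}
if both its endpoints are in $\G$, and \emph{outer} otherwise. Below, the
$\xi_e^{(k)}$ are independent $N(0,1)$ variables. The $M_e$ are arbitrary
constants, which can represent community structure common to the two classes.

\begin{assump}[Noise outside a subnetwork]\label{as:noise}
For a fixed $\alpha\in[0,1)$, $G\le N^{\alpha+o(1)}$. The outer weights are
$A_e^{(k)}=M_e+Y_k\xi_e^{(k)}$ and are independent of the inner weights.
\end{assump}

The factor $Y_k$ does not change the distribution of the noise, and only
simplifies formulas. The inner weights may have any joint distribution, and $\G$
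may be empty.

\begin{assump}[Planted subnetwork]\label{as:plant}
Assumption~\ref{as:noise} holds with $\alpha>0$ and $G=N^{\alpha+o(1)}$. The inner
weights are $A_e^{(k)}=M_e+Y_k(\theta_e+\xi_e^{(k)})$. The $\theta_e$ are
independent of each other and of the noise, with $|\theta_e|=\theta$ with fixed
probability $p>0$, and $\theta_e=0$ otherwise. For a fixed $a>0$,
\[
\mu:=\sqrt n\,\theta=(a+o(1))L .
\]
\end{assump}

Up to scaling, and a shift common to all subjects that is absorbed by the
intercept, this is the simulation model of \citet{arroyo}.

\begin{remark}
A \emph{grid} is any deterministic set of $N^{o(1)}$ triples
$(\lambda_1,\lambda_2,\gamma)$, whose values may depend on $N$ in any way. Our
statements about a grid hold simultaneously for all its points and all
minimizers. They therefore cover any data-dependent choice from the grid, such as
cross-validation. ``With high probability'' means with probability tending to
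one.
\end{remark}

\section{Theory}\label{sec:theory}

We first describe the node sets that can occur. Define the critical ratio
\[
\rho_\alpha=\frac{1}{\max\{\sqrt2-1,\ 2(\sqrt{1+\alpha}-1)\}} .
\]
It equals $1+\sqrt2$ for $\alpha\le(2\sqrt2-1)/4\approx0.457$, and always exceeds
$(1+\sqrt2)/2\approx1.207$.

\begin{prop}\label{prop:sets}
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:noise} holds and fix
$\rho_0\in(0,\rho_\alpha)$. With high probability, every fit on the grid with
$\rho\le\rho_0$ satisfies
\[
\Gh\subseteq\G\qquad\text{or}\qquad\Gh=[N].
\]
\item[(b)] Suppose Assumption~\ref{as:plant} holds and fix
$\rho\in(0,\rho_\alpha)$. With high probability, every fit on the grid with this
ratio satisfies $\Gh\in\{\emptyset,\G,[N]\}$.
\item[(c)] The constant $\rho_\alpha$ is sharp. For every fixed
$\rho>\rho_\alpha$ and every sequence $n$, there are a model satisfying
Assumption~\ref{as:noise} and tuning parameters with ratio $\rho$ for which, with
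high probability, every fit has $\Gh\not\subseteq\G$ and $|\Gh|=o(N)$.
\end{enumerate}
\end{prop}

Thus for $\rho\le1.2$, a fit that leaves out even one node contains no false
node. The reason lies in the optimality conditions, which give each inactive node
a budget for absorbing the gradient on its edges. Two inactive nodes share the
cost of the edge between them. If one of them becomes active, the other must
absorb twice as much, at four times the cost. The noise loads all nodes almost
equally, so their budgets run out together. A small group of false nodes can
enter earlier only through exceptionally large noise edges, and this happens when
$\rho>\rho_\alpha$.

Next we determine when the true set is among the answers. Let
\begin{equation}\label{eq:T}
T(\rho)=\max\left\{1,\ \frac{\sqrt2}{1+1/\rho},\
\frac{\sqrt{1+\alpha}}{1+1/(2\rho)}\right\},\qquad \rho\in[0,\infty].
\end{equation}
The three terms come from the bulk of the noise, the largest edge between two
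false nodes, and the largest edge between a false node and a true one. Note that
$T(\rho)=1$ exactly when $\rho\le\rho_\alpha$, and that $T(\infty)=\sqrt2$.

\begin{prop}\label{prop:thr}
Suppose Assumption~\ref{as:plant} holds.
\begin{enumerate}
\item[(a)] Fix $\rho_0\in[0,\infty]$. If $a+\sqrt\alpha<T(\rho_0)$, then with high
probability no fit on the grid with $\rho\ge\rho_0$ has $\Gh=\G$.
\item[(b)] Fix $\rho\in(0,\infty]$ and $\tau$ with $T(\rho)<\tau<a+\sqrt\alpha$.
If $\rho>1+\sqrt2$, assume also that $n\ge G^{1+\delta}$ for a fixed $\delta>0$.
Set
\begin{equation}\label{eq:tuning}
\lambda_1=\frac{\tau L}{2\sqrt n},\qquad \lambda_2=\lambda_1/\rho,
\end{equation}
and let $\gamma\ge0$ be any deterministic value. Then with high probability every
fit has $\Gh=\G$.
\end{enumerate}
\end{prop}

In terms of subjects, the threshold is
\[
n^*(\rho)=\frac{2}{\theta^2}\Bigl(T(\rho)\sqrt{\log N}-\sqrt{\log G}\Bigr)^2 .
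\]
Every fixed $\rho\in(0,\rho_\alpha]$ attains its minimum, with no further
condition on $n$. Part (a) with $\rho_0=0$ shows that letting $\rho$ vary with
$N$ does not help. The threshold for the lasso and the elastic net is larger by
the factor $(\sqrt2-\sqrt\alpha)^2/(1-\sqrt\alpha)^2$. This factor always exceeds
$2$, is about $5.8$ for $G=\sqrt N$, and is unbounded as $\alpha\to1$. Some
condition on $n$ is needed in (b) to include the lasso, which always has a
solution with at most $n$ edges.

Our last result describes the fits that select every node. Let $\varphi$ and
$\bP$ be the density and upper tail of $\xi\sim N(0,1)$, and put
\[
\psi(x)=\E(\xi-x)_+^2=(1+x^2)\bP(x)-x\varphi(x).
\]

\begin{prop}\label{prop:edges}
Suppose Assumption~\ref{as:noise} holds and $n\le N$, and fix
$\rho_0\in(0,\rho_\alpha)$. Let $t_\rho\ge0$ be the solution of
\begin{equation}\label{eq:trho}
t_\rho^2=2\rho^2N\psi(t_\rho).
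\end{equation}
With high probability, every fit on the grid with $\rho\le\rho_0$, $\gamma=0$ and
$\Gh\not\subseteq\G$ selects a fraction $(1+o(1))\,2\bP(t_\rho)$ of the outer
edges, where the $o(1)$ is uniform over the grid.
\end{prop}

The fraction does not depend on $\lambda$, on $n$, or on the signal. For fixed
$\rho>0$ it corresponds to $(1+o(1))N(\log N)^2/\rho^2$ edges. The number of
selected outer edges is either zero or this number.

\section{Relation to the schizophrenia analysis}\label{sec:data}

Propositions~\ref{prop:sets} and~\ref{prop:edges} reproduce the two features of
the data analysis mentioned in the Introduction. When no subnetwork is strong
enough to be recovered, nonzero fits with small $\rho$ use every node, and their
edge sparsity is set by $\rho$ alone. For the $N=263$ nodes of the COBRE data,
\eqref{eq:trho} gives edge fractions of about $89\%$, $43\%$ and $5.4\%$ at
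$\rho=0.01$, $0.1$ and $1$. For comparison, the most accurate COBRE fit of
\citet{arroyo} uses $5.4\%$ of the edges and $260$ nodes. This is only an
illustration: their text does not state the value of $\rho$ for that fit, it
includes a small ridge term, and real edge weights are correlated.

The results also suggest a different reading of such fits. In our model, the
absence of node selection at small $\rho$ reflects the absence of a sufficiently
strong small subnetwork. Raising $\rho$ past $\rho_\alpha$ can produce sparse
node sets, but it raises the recovery threshold and removes the guarantee that a
sparse set contains no false nodes.

\section{Discussion}\label{sec:disc}

We have shown that below a sharp ratio the node penalty makes essentially two
decisions, one for the true subnetwork and one for the rest of the network, and
we have computed how much it gains over the lasso.

The threshold in Proposition~\ref{prop:thr} belongs to the estimator and is not
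an information limit. For example, when $\alpha>1/2$, thresholding each node's
sum of squared mean differences recovers $\G$ for every $a>0$, since the shift of
order $G\mu^2$ exceeds the fluctuations of order $\sqrt{N\log N}$. Our results
are first-order asymptotics in $\log N$, so the transitions may be blurred for a
few hundred nodes. The proofs use the independence and equal variance of the
outer edges. Whether a similar rigidity survives realistic correlation between
edges remains open.

\appendix
\section{Proofs}

Lemmas~\ref{lem:kkt} and~\ref{lem:cs} are deterministic. Lemma~\ref{lem:load}
shows that a fit with an inactive node must be heavily penalized, and
Lemmas~\ref{lem:row} and~\ref{lem:spec} bound what a set of nodes can gain from
the data at that level of penalty. Lemmas~\ref{lem:comp} and~\ref{lem:block}
combine these bounds for false and true nodes, respectively.
Lemmas~\ref{lem:stab} and~\ref{lem:count} control the number of selected edges.
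The propositions are proved last. Conditioning on a restricted problem, as we do
repeatedly, is the primal-dual witness idea of \citet{wainwright}. The
competition between a bulk term and a local term in Lemma~\ref{lem:spec}
parallels the one found by \citet{ks} for sparse random graphs.

Positive constants $c,C$ may depend on fixed parameters, but not on $N$, $n$ or
the grid point. In terms written $O(\epsilon)$, $O(\epsilon K)$ and so on, the
implied constant does not depend on $\epsilon$. For matrices, $\|\cdot\|$ is the
operator norm. We use the standard estimate
\begin{equation}\label{eq:mills}
\E[(\xi-x)^k;\ \xi>x]\asymp\varphi(x)(1+x)^{-k-1}\qquad(x\ge0,\ k=0,1,2,4),
\end{equation}
and the following inequalities, in which $h>0$.
\begin{enumerate}
\item[(I1)] For independent $X_i\ge0$,
$\Pp(\sum X_i\le\sum\E X_i-h)\le\exp\{-h^2/(2\sum\E X_i^2)\}$ \citep{maurer}.
\item[(I2)] For independent centered symmetric $m\times m$ matrices with
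$\|X_i\|\le R$ and $\|\sum\E X_i^2\|\le v$,
$\Pp(\|\sum X_i\|\ge h)\le2m\exp\{-h^2/(2v+2Rh/3)\}$ \citep{tropp}.
\item[(I3)] For an $n\times k$ standard Gaussian matrix $\Xi$,
$\Pp(\|\Xi\|>\sqrt n+\sqrt k+h)\le e^{-h^2/2}$ \citep{ds}.
\item[(I4)] For $m\ge2$ i.i.d.\ points in $\mathbb R^n$, with probability at least
$1-1/m$, the number of points in every half-space differs from its expectation
$q$ by at most $C(\sqrt{qn\log m}+n\log m)$. This is the relative
Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl}.
\end{enumerate}

\paragraph{Restricted fits and duality.}
For $V\subseteq[N]$, a \emph{fit on $V$} minimizes \eqref{eq:problem} over $b$ and
over $\beta$ supported on the edges inside $V$. Such fits exist, because $P$ is
coercive and both labels occur. We write $S$ for the active set. A fit on $V$ is
also a fit on every set between $S$ and $V$. Its margins and residuals are
\[
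m_k=Y_k(\ip{A^{(k)}}{\beta}+b),\qquad r_k=(1+e^{m_k})^{-1}.
\]
Let $H$ be the binary entropy, so that
$\log(1+e^{-m})=\max_{0\le r\le1}\{H(r)-rm\}$. On the set
$\mathcal R=\{r\in[0,1]^n:\sum r_kY_k=0\}$ define
\begin{equation}\label{eq:dual}
\Gamma(r)=\frac1n\sum_kr_kY_kA^{(k)},\qquad
D_V(r)=\frac1n\sum_kH(r_k)+\inf_{\beta\text{ on }V}
\{P(\beta)-\ip{\Gamma(r)}{\beta}\}.
\end{equation}
The function $D_V$ is upper semicontinuous, strictly concave where finite, and at
most the optimal value on $V$. Stationarity says that the residual of a fit on
$V$ lies in $\mathcal R$ and that its $\beta$ attains the infimum in
\eqref{eq:dual}, so $D_V(r)$ equals the optimal value. Hence all fits on $V$ have
the same residual, which is the unique maximizer of $D_V$ and depends only on the
edges inside $V$.

We normalize a fit by setting $u=r/\|r\|_2$ and
\[
t=\frac{n\lambda_1}{\|r\|_2},\qquad \ell=\frac{n\lambda_2}{\|r\|_2},\qquad
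\chi=\frac{\sum_ku_k}{\sqrt n}\in(0,1],\qquad g=\sum_ku_kY_kA^{(k)} ,
\]
so that $t/\ell=\rho$. Put $z=n^{-1/2}\sum_kY_kA^{(k)}$ and
$\xi_e=(\xi_e^{(k)})_{k\le n}$. Since $\sum u_kY_k=0$, we have $g_e=\ip u{\xi_e}$ on
outer edges. Under Assumption~\ref{as:plant},
$g_e=\chi\sqrt n\,\theta_e+\ip u{\xi_e}$ on inner edges. Under that assumption, or
if $\G=\emptyset$, $\|z\|_\infty\le CL$ with high probability. Finally, if $\bin$
is the restriction of $\beta$ to the inner edges, then
\begin{equation}\label{eq:split}
P(\beta)\ge P(\bin)+\lambda_1\|\beta-\bin\|_1
+\frac{\lambda_2}2\sum_{j\notin\G}\eta_j .
\end{equation}

\begin{lemma}\label{lem:kkt}
For a fit on $V$, let $I=V\setminus S$ and $w_e=(|g_e|-t)_+^2$.
\begin{enumerate}
\item[(a)] We have $|g_e|\ge t$ on selected edges, $|g_e|\le t+\ell$ on edges
inside $I$, and $|g_e|\le t+\ell/2$ on edges between $I$ and $S$. Moreover,
\begin{equation}\label{eq:budget}
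2\sum_{e\subseteq I}w_e+4\sum_{i\in S,\,j\in I}w_{ij}\le|I|\ell^2 .
\end{equation}
\item[(b)] If $\gamma=0$, $\ell>0$ and $S=V$, then $e\subseteq V$ is selected if
and only if $|g_e|>t$, and $2\sum_{e\subseteq V}w_e\le|V|\ell^2$.
\item[(c)] $t\|\beta\|_1+\frac\ell2\sum_i\eta_i\le\sum_ku_km_k\le\chi\ip z\beta$.
\item[(d)] $\|r\|_2\le\sqrt n/2$, and $r=\frac12\one$ if $\beta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stationarity gives, for $e=\{i,j\}\subseteq V$,
\begin{equation}\label{eq:kkt}
g_e=ts_e+\frac\ell2(U_{ij}+U_{ji})+\frac{n\gamma}{2\|r\|_2}\beta_e .
\end{equation}
Here $|s_e|\le1$, with $s_e=\operatorname{sign}\beta_e$ if $\beta_e\ne0$. Also
$\sum_jU_{ij}^2\le1$, with $U_{ij}=\beta_{ij}/\eta_i$ if $i\in S$. If
$\gamma\beta_e=0$, then $\sqrt{w_e}\le\frac\ell2(|U_{ij}|+|U_{ji}|)$, so
$2w_e\le\ell^2(U_{ij}^2+U_{ji}^2)$. If $i\in S$ and $j\in I$, then $U_{ij}=0$ and
$4w_e\le\ell^2U_{ji}^2$. Parts (a) and (b) follow from these bounds, their sums
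over edges, and the signs in \eqref{eq:kkt}.

Multiplying \eqref{eq:kkt} by $\beta_e$ and summing gives the first inequality in
(c), because $\ip g\beta=\sum u_km_k$. Since $u_k$ is a decreasing function of
$m_k$, Chebyshev's sum inequality gives
$\sum u_km_k\le n^{-1}\sum u_k\sum m_k=\chi\ip z\beta$.

For (d), let $f(r)=r-\frac1{4r}+\frac12\log\frac{1-r}r$ on $(0,1)$. Then
$f(1/2)=0$ and $f'(r)=(1-2r)(1-r+2r^2)/\{4r^2(1-r)\}$, so $f\le0$. This means
$r_k^2-\frac14\le-\frac12r_km_k$. Now sum over $k$ and use $\sum r_km_k\ge0$ from
(c). If $\beta=0$, then $b=0$ because the classes are balanced.
\end{proof}

For $y\ge0$ and disjoint node sets $S,S_0$, let $Q(y;S,S_0)$ be the symmetric
matrix indexed by $S$ with entries $Q_{ij}=y_{ij}^2$ for $i\ne j$ and
$Q_{jj}=4\sum_{i\in S_0}y_{ij}^2$.

\begin{lemma}\label{lem:cs}
For every $\beta$ supported on the edges inside $S\cup S_0$,
\[
\sum_{e:\,e\cap S\ne\emptyset}y_e|\beta_e|
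\le\frac12\|Q(y;S,S_0)\|^{1/2}\sum_{j\in S}\eta_j .
\]
\end{lemma}

\begin{proof}
Consider the edges $e=\{i,j\}$ that meet $S$ and have $\beta_e\ne0$. Put
$d_e=\frac12\sqrt{\eta_i\eta_j}$ if both endpoints are in $S$, and $d_e=\eta_j$ if
only $j$ is. Then $1/d_e\le\sum_{j\in e\cap S}1/\eta_j$, so
$\sum\beta_e^2/d_e\le\sum_{j\in S}\eta_j$. With $f_j=\sqrt{\eta_j}$ we also have
$\sum d_ey_e^2\le\frac14f^TQf\le\frac14\|Q\|\sum_{j\in S}\eta_j$. Apply the
Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:load}
Under Assumption~\ref{as:noise}, let $V=[N]$, $\pi=1$ and $x=t$. Alternatively,
under Assumption~\ref{as:plant}, let $V=\G$, $\pi=p/2$ and $x=(t-\chi\mu)_+$. In
either case, with high probability every fit on $V$ on the grid with $S\ne V$
satisfies
\begin{equation}\label{eq:load}
\pi(|V|+3|S|)\,\psi(x)\le\max(\ell^2,L).
\end{equation}
\end{lemma}

\begin{proof}
Fix a grid point and a set $S\subsetneq V$, and let $I=V\setminus S$. Condition
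on the edges inside $S$. This determines the quantities $u,t,\ell,\chi$ of the
fits on $S$, which are also those of any fit on $V$ with active set $S$. Suppose
they violate \eqref{eq:load}. Then $|V|\psi(x)\ge L/4$, and so
$|V|\bP(x)\ge cL^3$. Indeed, this is immediate if $x$ is below a small multiple of
$L$, and follows from \eqref{eq:mills} otherwise.

In the first case, drop the inner edges from the left side of \eqref{eq:budget}.
The remaining $w_e$ are independent copies of $(|\xi|-x)_+^2$. In the second
case, the $w_e$ in \eqref{eq:budget} are independent and stochastically larger
than $(\xi-x)_+^2$ times an independent Bernoulli$(p)$ variable. In both cases the
comparison variables have mean $2\pi\psi(x)$ and, by \eqref{eq:mills}, second
moment at most $C\psi(x)^2/\bP(x)$. Their coefficients, each $2$ or $4$, add up to
$(1-o(1))|I|(|V|+3|S|)$.

Since \eqref{eq:load} fails, \eqref{eq:budget} requires the weighted sum of the
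comparison variables to be less than $2/3$ of its mean. By (I1), this has
probability at most $\exp\{-c|I||V|\bP(x)\}\le\exp(-c|I|L^3)$. There are at most
$N^k=e^{kL^2/2}$ sets $I$ of size $k$, so a union bound over $I$ and the grid
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:row}
Let $x>0$, $d\ge0$ and $0<\epsilon<1$. Let $y_1,\dots,y_m\ge0$ be independent,
each with density at most $2\varphi(x+y)\one\{y>d\}$ on $(0,\infty)$. Put
$\omega=2\varphi(x)e^{-\epsilon xd}/(\epsilon x)$ and suppose $m\omega\le1/2$. For
$J\subseteq[m]$ and $h\ge0$,
\[
\Pp(\|y\|_2\ge h\text{ and }y_j>0\text{ for some }j\in J)
\le2|J|\,\omega\,e^{-h^2/2-(1-\epsilon)xh}.
\]
\end{lemma}

\begin{proof}
If $y$ has support $F$ and $\|y\|_2\ge h$, then $\|y\|_1\ge h$ and
\[
\prod_{j\in F}2\varphi(x+y_j)\le e^{-h^2/2-(1-\epsilon)xh}
\prod_{j\in F}2\varphi(x)e^{-\epsilon xy_j}.
\]
The last product integrates to $\omega^{|F|}$ over $(d,\infty)^F$. At most
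$|J|m^{k-1}$ sets of size $k$ meet $J$. Sum over $k\ge1$.
\end{proof}

\begin{lemma}\label{lem:spec}
Fix $\epsilon\in(0,1)$. For all large $N$ and each deterministic $x\ge0$, the
following hold with probability at least $1-N^{-c}$, where $c$ does not depend on
$x$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:noise}, let $y_e=(|\zeta_e|-x)_+$ on the outer
edges, with $\zeta_e$ i.i.d.\ $N(0,1)$. For all $S\subseteq[N]\setminus\G$,
\[
\|Q(y;S,\G)\|\le\max\{2|S|\psi(x),\ L^2/\rho_\alpha^2\}+\epsilon(N\psi(x)+L^2).
\]
\item[(b)] Under Assumption~\ref{as:plant}, let $y_e=(|z_e|-\mu-x)_+$. For all
$S\subseteq\G$,
\[
\|Q(y;S,\emptyset)\|\le\max\{p|S|\psi(x),\ \alpha(\sqrt2-1)^2L^2\}
+\epsilon(G\psi(x)+L^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(m,v,q,\Lambda)$ be $(N,1,2,\rho_\alpha^{-2})$ in (a) and
$(G,\alpha,p,\alpha(\sqrt2-1)^2)$ in (b), and put $K=m\psi(x)+L^2$. In both cases
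the $y_e$ are independent, with density at most $2\varphi(x+y)$ on $(0,\infty)$,
and $\E y_e^2\le(q+o(1))\psi(x)$. In (b) the last bound follows from
$\E y_e^2\le p\psi(x)+2\psi(x+\mu)$ and $\psi(x+\mu)\le e^{-\mu^2/2}\psi(x)$.

All the matrices in question are principal submatrices of the matrix $Q$ for the
largest allowed $S$. Call an edge \emph{large} if
$y_e>d:=\epsilon\sqrt K/(10L)$. Write $Q=Q'+Q''$, where $Q''$ collects the terms
from large edges.

The matrix $Q'-\E Q'$ is a sum over edges to which (I2) applies, with norm bound
$4d^2$ and variance bound $48d^2K$. Thus $\|Q'-\E Q'\|\le\epsilon K$ with
probability at least $1-2Ne^{-L^2}=1-2/N$. The off-diagonal entries of $\E Q'$ are
at most $(q+o(1))\psi(x)$. Its diagonal entries are at most $8G\psi(x)=o(K)$ in
(a), and zero in (b).

We claim that, with probability $1-N^{-c}$, the set $B$ of endpoints of large
edges has size $o(m)$, and
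\begin{equation}\label{eq:big}
\|Q''\|\le(\Lambda+O(\epsilon))L^2 .
\end{equation}
Fix $\epsilon_1>0$ sufficiently small relative to $\epsilon^2$ and $v$. If
$x<(\sqrt v-\epsilon_1)L$, then $d\ge N^c$, and with the required probability
there are no large edges. Otherwise apply Lemma~\ref{lem:row}, with $\epsilon_1$
in place of $\epsilon$, to the vector of large $y_e$ at each node. We have
$m\varphi(x)\le CL^3K$ and $xd\ge c\sqrt K\ge cL$, so $m\omega\le e^{-cL}$. The
number of large edges is a sum of independent indicators with mean at most
$m^2\omega\le me^{-cL}$, and Chernoff's bound gives $|B|=o(m)$.

For $h=((\sqrt2-1)\sqrt v+\epsilon)L$, the exponential factor in
Lemma~\ref{lem:row} is at most $N^{-v-\epsilon^2/2}$. By a union bound over the
nodes, all these vectors have norm at most $h$. In (a), take also $J=\G$ and
$h'=(\sqrt{1+\alpha}-1+\epsilon)L$. The bound of Lemma~\ref{lem:row} is then at
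most $2(G/N)N^{-\alpha-\epsilon^2/2}$. Hence the vector has norm at most $h'$ at
every node outside $\G$ that has a large edge into $\G$. The row sums of $Q''$ are
therefore at most $\max(h^2,4h'^2)$ in (a) and $h^2$ in (b), which proves
\eqref{eq:big}.

Let $f\ge0$ be a unit vector supported on $S$. Then
\[
\|f\|_1^2\le\bigl(\sqrt{|S|}\,\|f_{B^c}\|_2+\sqrt{|B|}\bigr)^2
\le|S|\,\|f_{B^c}\|_2^2+o(m).
\]
Since $Q''$ is supported on $B\times B$,
\[
f^TQf\le q|S|\psi(x)\|f_{B^c}\|_2^2+\Lambda L^2\|f_B\|_2^2+O(\epsilon K).
\]
The norm of a nonnegative symmetric matrix is the maximum of its quadratic form
over nonnegative unit vectors. Rescaling $\epsilon$ completes the proof.
\end{proof}

For fixed $\kappa,\rho_0>0$ and $0\le\rho\le\rho_0$, let $\ell_\kappa$ be the
unique positive solution of
\begin{equation}\label{eq:lk}
\ell_\kappa^2=\kappa N\psi(\rho\ell_\kappa).
\end{equation}
If $\ell_\kappa\le(1-\epsilon)L/\rho_0$, the right side is at least $N^c$, which
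is impossible. So, uniformly in $\rho\le\rho_0$,
\begin{equation}\label{eq:lklow}
\ell_\kappa\ge(1-o(1))L/\rho_0 .
\end{equation}

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{as:noise}, fix $0<\rho_0<\rho_\alpha$ and
$0<\kappa'<\kappa$. With high probability, every fit on the grid with
$\rho\le\rho_0$, $\ell\ge\ell_\kappa$ and $2|S|\le\kappa'N$ has $S\subseteq\G$.
\end{lemma}

\begin{proof}
Fix a grid point with $\rho\le\rho_0$, so that $\lambda_2>0$. Let $r^*$ be the
unique maximizer of $D_\G$ over
\[
\{r\in\mathcal R:\ \|r\|_2\le n\lambda_2/\ell_\kappa\}.
\]
It exists because this set is compact and convex and $D_\G(0)=0$. It depends only
on the inner edges. Therefore, on outer edges,
$\Gamma_e(r^*)=\|r^*\|_2\,\zeta_e/n$ with $\zeta_e$ i.i.d.\ $N(0,1)$; if $r^*=0$,
take $\zeta_e=\xi_e^{(1)}$. With $y_e=(|\zeta_e|-\rho\ell_\kappa)_+$, this gives
\begin{equation}\label{eq:gam}
|\Gamma_e(r^*)|\le\lambda_1+\lambda_2y_e/\ell_\kappa .
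\end{equation}
Apply Lemma~\ref{lem:spec}(a) with $x=\rho\ell_\kappa$ and a small $\epsilon$. By
\eqref{eq:lk} and \eqref{eq:lklow}, with probability $1-N^{-c}$ every
$S'\subseteq[N]\setminus\G$ with $2|S'|\le\kappa'N$ satisfies
\begin{equation}\label{eq:strict}
\|Q(y;S',\G)\|\le
\bigl[\max\{\kappa'/\kappa,\ \rho_0^2/\rho_\alpha^2\}+O(\epsilon)\bigr]\ell_\kappa^2
<\ell_\kappa^2 .
\end{equation}
With high probability this holds at all such grid points.

Now take a fit as in the statement, with residual $r$. Put $S'=S\setminus\G$ and
$V=\G\cup S'$. By \eqref{eq:split}, \eqref{eq:gam}, \eqref{eq:strict} and
Lemma~\ref{lem:cs}, every $\beta$ on $V$ with $\beta\ne\bin$ satisfies
\begin{equation}\label{eq:improve}
P(\beta)-\ip{\Gamma(r^*)}\beta>P(\bin)-\ip{\Gamma(r^*)}\bin .
\end{equation}
Hence $D_V(r^*)=D_\G(r^*)$. The condition $\ell\ge\ell_\kappa$ says exactly that
$r$ belongs to the set over which $r^*$ is optimal. Consequently
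\[
D_V(r^*)=D_\G(r^*)\ge D_\G(r)\ge D_V(r).
\]
Since $r$ is the unique maximizer of $D_V$, we get $r=r^*$. The coefficient vector
of the fit thus minimizes the left side of \eqref{eq:improve}, and so has no outer
edges.
\end{proof}

\begin{lemma}\label{lem:block}
Under Assumption~\ref{as:plant}, fix $\rho\in(0,1+\sqrt2]$. With high probability,
every fit on $\G$ on the grid with this ratio has $S=\emptyset$ or $S=\G$.
\end{lemma}

\begin{proof}
For $\kappa=1,2,3$, let $l_\kappa$ be the positive solution of
$l^2=\frac p2\kappa G\,\psi((\rho l-\mu)_+)$. By \eqref{eq:mills},
$x_\kappa:=\rho l_\kappa-\mu=(\sqrt\alpha+o(1))L$. Hence $l_\kappa\asymp L$ and
\begin{equation}\label{eq:lblock}
l_\kappa\ge(\sqrt2-1)(a+\sqrt\alpha-o(1))L .
\end{equation}
Suppose $\emptyset\ne S\ne\G$ and let $\kappa=\lfloor1+3|S|/G\rfloor$, so that
$3|S|\le\kappa G\le G+3|S|$. Since $(t-\chi\mu)_+\le(\rho\ell/\chi-\mu)_+$,
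Lemma~\ref{lem:load} gives
\[
\tfrac p2\kappa G\,\psi((\rho\ell/\chi-\mu)_+)\le\max\{(\ell/\chi)^2,L\}.
\]
As $l_\kappa^2>L$, monotonicity yields $\ell/\chi\ge l_\kappa$, and so
$t/\chi\ge\mu+x_\kappa$. Put $y_e=(|z_e|-\mu-x_\kappa)_+$. Lemma~\ref{lem:kkt}(c)
gives $\frac12l_\kappa\sum\eta_i\le\sum y_e|\beta_e|$. By Lemmas~\ref{lem:cs}
and~\ref{lem:spec}(b),
\[
l_\kappa^2\le\|Q(y;S,\emptyset)\|
\le\max\{\tfrac23l_\kappa^2,\ \alpha(\sqrt2-1)^2L^2\}+O(\epsilon L^2).
\]
For small $\epsilon$ this contradicts \eqref{eq:lblock}, because $a>0$.
\end{proof}

In the next two lemmas, either Assumption~\ref{as:plant} holds, or
Assumption~\ref{as:noise} holds with $\G=\emptyset$. Their conclusions are
simultaneous over all tuning parameters.

\begin{lemma}\label{lem:stab}
Fix $\epsilon>0$ and let $s\ge1$ be deterministic with $sL^2=o(n)$. With high
probability the following holds. If, for a fit on $V$, at most $s$ edges inside
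$V$ have $|z_e|>t/\chi-\epsilon L$, then $\|2r-\one\|_2^2\le CsL^2$.
\end{lemma}

\begin{proof}
We may assume $\beta\ne0$ and $\|z\|_\infty\le CL$. Lemma~\ref{lem:kkt}(c) gives
\[
\epsilon L\|\beta\|_1\le\sum_e(|z_e|-t/\chi+\epsilon L)_+|\beta_e|
\le CL\sqrt s\,\|\beta\|_2 ,
\]
so $\|\beta\|_1\le C\sqrt s\,\|\beta\|_2$.

Form $2\lfloor n/4\rfloor$ disjoint pairs $(k,k')$ of subjects with equal labels.
For each pair, $m_k-m_{k'}=\ip{\xi^{(k)}-\xi^{(k')}}\beta$. For a fixed unit
vector $\beta$, the mean absolute value of this variable is a constant greater
than $1.1$. Consider the supremum, over unit vectors with
$\|\beta\|_1\le C\sqrt s$, of the deviation of the average over pairs from this
mean. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt},
its expectation is at most $C\sqrt s$ times the expected maximum modulus of
$\binom N2$ centered Gaussians of variance $O(1/n)$. This is
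$O(L\sqrt{s/n})=o(1)$. So, with high probability,
$M:=n^{-1}\sum|m_k|\ge\|\beta\|_2/2$ for all the fits in question. It follows that
\[
\bar m:=\frac1n\sum_km_k=\frac{\ip z\beta}{\sqrt n}\le\delta_NM,\qquad
\delta_N=CL\sqrt{s/n}\to0 .
\]
Now $1-2r_k=\tanh(m_k/2)$, so $\sum r_km_k\ge0$ reads
$n^{-1}\sum m_k\tanh(m_k/2)\le\bar m$. The function $m\tanh(m/2)$ is at least the
convex function $m^2/(2+|m|)$. By Jensen's inequality $M^2/(2+M)\le\delta_NM$,
whence $M\le3\delta_N$. Finally, $\tanh^2(m/2)\le\frac12m\tanh(m/2)$ gives
$\|2r-\one\|_2^2\le n\bar m/2\le\frac32n\delta_N^2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $V=\G$ or $V=[N]$, and fix $\nu\in(0,1)$ and $\tau$. Assume
$\tau>a+\sqrt{(2\alpha-\nu)_+}$ if $V$ contains inner edges, and
$\tau>\sqrt{2-\nu}$ if it contains outer edges. With high probability, every fit
on $V$ with $t\ge\tau L$ selects fewer than $2N^\nu$ edges.
\end{lemma}

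\begin{proof}
Otherwise the fit selects a set $F$ of $k=\lfloor N^\nu\rfloor$ edges that are all
inner or all outer. Put $\sigma=\sqrt{(2\alpha-\nu)_+}$ or $\sigma=\sqrt{2-\nu}$
accordingly, and let $\Xi_F$ be the matrix with columns $\xi_e$, $e\in F$. By
Lemma~\ref{lem:kkt}(a), for a small fixed $\epsilon>0$,
\begin{equation}\label{eq:toolarge}
\|\Xi_F^Tu\|_2\ge(\sigma+3\epsilon)L\sqrt k .
\end{equation}
There are at most $N^{(\sigma^2+o(1))k}$ sets $F$ of each type. By (I3), with high
probability they all satisfy
\[
\|\Xi_F\|\le\sqrt n+(\sigma+\epsilon)L\sqrt k,\qquad
\|\Xi_F^T\one\|_2/\sqrt n\le(\sigma+\epsilon)L\sqrt k .
\]
If $n\le k$, the first bound contradicts \eqref{eq:toolarge}.

Suppose $n>k$. The expected number of edges inside $V$ with
$|z_e|>(\tau-\epsilon)L$ is at most $N^{\nu-4\epsilon^2+o(1)}$. So with high
probability Lemma~\ref{lem:stab} applies with $s=N^{\nu-\epsilon^2}$, and gives
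$\|u-\one/\sqrt n\|_2\le CL\sqrt{s/n}$. Since $\|\Xi_F\|\le CL\sqrt n$, we obtain
$\|\Xi_F^Tu\|_2\le(\sigma+\epsilon)L\sqrt k+CL^2\sqrt s$. This again contradicts
\eqref{eq:toolarge}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}, parts (a) and (b)]
Take a fit with $\rho\le\rho_0$ and $S\ne[N]$, and let
$\kappa=\lfloor1+3|S|/N\rfloor\in\{1,2,3\}$. Lemma~\ref{lem:load} gives
$\kappa N\psi(\rho\ell)\le\max(\ell^2,L)$. Since $\ell_\kappa^2>L$, this implies
$\ell\ge\ell_\kappa$. Also $2|S|\le\frac23\kappa N$, so Lemma~\ref{lem:comp} gives
$S\subseteq\G$. This proves (a). A fit with $S\subseteq\G$ is a fit on $\G$, so (b)
follows from (a) and Lemma~\ref{lem:block}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
Part (a). We show that, for each fixed small $\epsilon>0$, with high probability
every fit on the grid with $\rho\ge\rho_0$ and $S=\G$ has
\begin{equation}\label{eq:tlow}
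t\ge(T(\rho_0)-\epsilon)L .
\end{equation}
This suffices. Indeed, for small $\epsilon$, Lemma~\ref{lem:count} then applies on
$V=\G$ with some $\nu<\alpha$. The fit has fewer than $2N^\nu<G/2$ edges, too few
to touch every node of $\G$.

Suppose first that $T(\rho_0)>1$. At each grid point, the outer entries of $g$ for
the fits on $\G$ are i.i.d.\ $N(0,1)$. With probability $1-\exp(-N^c)$, some edge
disjoint from $\G$ has $|g_e|\ge(\sqrt2-\epsilon)L$, and some edge with exactly one
endpoint in $\G$ has $|g_e|\ge(\sqrt{1+\alpha}-\epsilon)L$. Since
$\ell\le t/\rho_0$, Lemma~\ref{lem:kkt}(a) and \eqref{eq:T} give \eqref{eq:tlow}.

Suppose next that $T(\rho_0)=1$, so that $a+\sqrt\alpha<1$, and that $t=\tau L$
with $\tau\le1-\epsilon$. Lemma~\ref{lem:load} gives
$\ell^2\ge N^{1-\tau^2-o(1)}$. On the other hand, Lemmas~\ref{lem:kkt}(c)
and~\ref{lem:cs}, with the norm of $Q$ bounded by its largest row sum, give
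\[
\ell^2\le\max_{i\in\G}\sum_{j\in\G\setminus\{i\}}(|z_{ij}|-\tau L)_+^2
\le N^{(\alpha-(\tau-a)_+^2)_++o(1)} .
\]
The last step uses $\|z\|_\infty\le CL$ and Chernoff's bound for the number of
nonzero terms. It holds with high probability for each fixed $\tau$, and hence
uniformly over $\tau\in[0,1]$ by monotonicity. The two bounds are incompatible,
because $1-\tau^2\ge\epsilon$ and
$\tau^2-(\tau-a)_+^2\le1-(1-a)^2<1-\alpha$.

Part (b). \emph{Step 1: every fit on $\G$ has $S=\G$.} This step does not use the
condition $\tau>T(\rho)$. Suppose $S\ne\G$. If $\beta=0$, then $t=\tau L$ and
$\chi=1$. Otherwise $t\le\|z\|_\infty$ by Lemma~\ref{lem:kkt}(c). In both cases
$\ell=t/\rho=O(L)$. Lemma~\ref{lem:load} therefore gives
$t-\chi\mu\ge(\sqrt\alpha-o(1))L$, and so
\begin{equation}\label{eq:high}
t/\chi\ge(a+\sqrt\alpha-o(1))L .
\end{equation}
This excludes $\beta=0$. For $\rho\le1+\sqrt2$, Lemma~\ref{lem:block} now finishes
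the step. For larger $\rho$, put $s=G^{1+\delta/2}$. If $\epsilon$ is small, then
by Markov's inequality, with high probability at most $s$ inner edges have
$|z_e|>(a+\sqrt\alpha-2\epsilon)L$. By \eqref{eq:high} and Lemma~\ref{lem:stab},
$\|2r-\one\|_2^2=o(n)$. Then $t/\chi=n^{3/2}\lambda_1/\sum r_k=(\tau+o(1))L$, which
contradicts \eqref{eq:high}.

\emph{Step 2: every fit is a fit on $\G$.} Let $r^*$ be the residual of the fits
on $\G$, and let $g,t,\ell$ refer to it. By Lemma~\ref{lem:kkt}(d), $t\ge\tau L$.
Fix $\tau'\in(T(\rho),\tau)$ and put $y_e=(|g_e|-\tau'L)_+$ on the outer edges,
where the $g_e$ are i.i.d.\ $N(0,1)$. Apply Lemma~\ref{lem:row} with $d=0$ to the
vector $y_{(j)}$ of these values at each node $j\notin\G$. Here
$\omega=N^{-\tau'^2+o(1)}=o(1/N)$. The probability that
$\|y_{(j)}\|_2>\tau'L/\rho$ for some $j$ is at most
\[
N^{2-\tau'^2(1+1/\rho)^2+O(\epsilon)} .
\]
The probability that some $j$ has both $\|y_{(j)}\|_2>\tau'L/(2\rho)$ and
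$y_{ij}>0$ for an $i\in\G$ is at most
\[
N^{1+\alpha-\tau'^2(1+1/(2\rho))^2+O(\epsilon)} .
\]
Both tend to zero for small $\epsilon$, by \eqref{eq:T}. Outside these events,
the Cauchy--Schwarz inequality gives, for every $\beta$,
\[
\sum_{e\text{ outer}}y_e|\beta_e|
=\sum_{j\notin\G}\Bigl(\sum_{i\in\G}y_{ij}|\beta_{ij}|
+\frac12\sum_{i\notin\G,\,i\neq j}y_{ij}|\beta_{ij}|\Bigr)
\le\frac\ell2\sum_{j\notin\G}\eta_j .
\]
Together with \eqref{eq:split} and $t>\tau'L$, this shows that \eqref{eq:improve}
holds for every $\beta\ne\bin$. Thus
$D_{[N]}(r^*)=D_\G(r^*)=\max D_\G\ge\max D_{[N]}$. So $r^*$ is the residual of every
fit, and by \eqref{eq:improve} no fit has an outer edge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}, part (c)]
Use the tuning \eqref{eq:tuning}, so that $t\ge\tau L$ by Lemma~\ref{lem:kkt}(d).

If $\rho>1+\sqrt2$, take $\G=\emptyset$ and $1<\tau<\sqrt2/(1+1/\rho)$. A fit with
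$\beta=0$ would have $g=z$ and $\|z\|_\infty\le\tau(1+1/\rho)L$, by
Lemma~\ref{lem:kkt}. This fails with high probability, since
$\|z\|_\infty/L\to\sqrt2$ in probability. So $S\ne\emptyset$, and
Lemma~\ref{lem:count} with $\nu$ close to $1$ gives $|S|=o(N)$.

If $\rho_\alpha<\rho\le1+\sqrt2$, then $\alpha>0$ and $T(\rho)>1$. Take the planted
model with $1<a+\sqrt\alpha<T(\rho)$. Choose $\nu\in(\alpha,1)$ with
$\sqrt{2-\nu}<a+\sqrt\alpha$, and then $\tau<a+\sqrt\alpha$ satisfying both
conditions of Lemma~\ref{lem:count}. That lemma gives $|S|=o(N)$. If
$S\subseteq\G$, then $S=\G$ by Step 1 above, which
Proposition~\ref{prop:thr}(a) excludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edges}]
By Proposition~\ref{prop:sets}(a), the fits in question have $S=[N]$. By
Lemma~\ref{lem:kkt}(b), their selected edges are those with $|g_e|>t$. Fix a small
$\epsilon>0$ and put $\ell_\pm=\ell_{2\pm\epsilon}$ and $t_\pm=\rho\ell_\pm$. Note
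that $t_\rho=\rho\ell_2\in[t_-,t_+]$. Lemma~\ref{lem:comp} with $\kappa=2+\epsilon$
and $\kappa'=2$ gives $\ell<\ell_+$.

There are $(\frac12+o(1))N^2$ outer edges, and $n\le N$. By (I4), with high
probability
\begin{equation}\label{eq:vc}
\#\{e\text{ outer}:|\ip u{\xi_e}|>x\}=(1+o(1))N^2\bP(x),
\end{equation}
uniformly over unit vectors $u$ and over $x\ge0$ with $N\bP(x)\ge L^3$. By
\eqref{eq:lk} and \eqref{eq:lklow}, $N\psi(t_\pm)\ge cL^2$, so
$N\bP(t_\pm)\ge cL^4$ as in the proof of Lemma~\ref{lem:load}. Hence
\eqref{eq:vc} applies to all $x\le t_+$, and to all $x\le t_-+R/(1+t_-)$ for any
fixed $R$. Integrating,
\[
\sum_e(|g_e|-t_-)_+^2\ge(1-o(1))N^2\int_0^{R/(1+t_-)}2y\,\bP(t_-+y)\,dy .
\]
As $R\to\infty$, the ratio of this integral to $\psi(t_-)$ tends to one uniformly
in $t_-$, by \eqref{eq:mills} and $\bP(x+y)\le\bP(x)e^{-xy-y^2/2}$. For large $R$
and $N$ we therefore have
\[
2\sum_e(|g_e|-t_-)_+^2>(2-\epsilon)N^2\psi(t_-)=N\ell_-^2 .
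\]
By Lemma~\ref{lem:kkt}(b), this forces $\ell>\ell_-$.

Thus $t\in[t_-,t_+]$, and by \eqref{eq:vc} the fit selects $(1+o(1))N^2\bP(t)$
outer edges. From \eqref{eq:lk},
$\psi(t_-)/\psi(t_+)\le(2+\epsilon)/(2-\epsilon)$. By \eqref{eq:mills}, the
logarithmic derivatives of $\psi$ and $\bP$ are both of order $-(1+x)$, so
$\bP(t_-)/\bP(t_+)\le1+O(\epsilon)$. Hence $\bP(t)=(1+O(\epsilon))\bP(t_\rho)$,
and $\epsilon$ was arbitrary.
\end{proof}

\end{document}
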